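# Pointwise Sliced Mutual Information Is Easier to Estimate than Any of Its Slices: A Minimax Study

Claude

*Autonomous unpublished manuscript*

## Abstract

Pointwise sliced mutual information (PSI) scores a prediction by averaging pointwise mutual information (PMI) over random one-dimensional projections of the features. When the projections have $\alpha$-Hölder densities, the known estimation rate is $n^{-\alpha/(2\alpha+1)}$, which is optimal for a single projection. In this paper, we ask whether the average is easier to estimate than its terms, and show that it is. In dimension $d\ge3$, the minimax rate is $n^{-\alpha/(\alpha+1)}$ for $\alpha<1$, $\sqrt{\log n/n}$ for $\alpha=1$, and $n^{-1/2}$ for $\alpha>1$. More generally, we determine the rate, including logarithmic factors, for every smoothness, feature dimension and slice dimension, from PSI up to PMI. For PSI with $d\ge2$, one tuning-free estimator attains all of these rates. It averages a hinge function of the nearest-neighbour margin over slices. Although inconsistent on each slice, it is asymptotically efficient at smooth distributions when $d\ge3$. Finally, for random test points, we replace the usual lower bound on the densities by the $\chi^2$-information between two random slices. For well-conditioned Gaussian classes, this gives a root-$n$ bound with no dependence on the dimension.

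## 1. Introduction

A confidence score is attached to one input, so it must be estimated accurately at that input. Wongso et al. (2025) compared three pointwise information measures as confidence scores and used convergence rates as one of their criteria. For kernel estimators under $\alpha$-Hölder smoothness, their Proposition 4 gives the rate $n^{-\alpha/(2\alpha+d)}$ for PMI. Their Proposition 5 gives $n^{-\alpha/(2\alpha+1)}+m^{-1/2}$ for PSI with $m$ random slices. The second bound is obtained by controlling each slice separately, and it becomes parametric only as $\alpha\to\infty$.

This rate looks unimprovable, since PSI is built from values of univariate densities at a point. However, different slices use different training points, and every training point is close to the test point in some projection. We therefore ask: *is PSI, statistically, a pointwise quantity at all?* Related work is reviewed in Appendix A.

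**Motivation.** Three considerations lead to this question.

1. **Comparing Measures:** Ranking measures by sample complexity requires lower bounds. To our knowledge, none were available for PSI.
2. **Relationship to Margin:** Of the three measures, PSI was observed to correlate best with sample-wise margin (Wongso et al., 2025), but the known results connecting the two are one-sided inequalities.
3. **High-Dimensional Features:** The known bound divides by the smallest slice density at the test point. At a typical Gaussian point, this density is exponentially small in $d$.

**Contributions.** Our results are as follows.

1. **Exact Rates.** We determine the minimax rate for slices of every dimension $k\le d$, with constants independent of $d$ (Theorem 1). Whenever $k<d$, it is polynomially faster than the rate for $k$-dimensional density estimation.
2. **A Margin Formula.** We show that PSI is optimally estimated by an average of sliced nearest-neighbour margins, without knowledge of $\alpha$ (Theorem 2). We also prove asymptotic normality and efficiency (Theorem 3).
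3. **Random Test Points.** We prove a root-$n$ bound that needs no lower bound on any density (Theorem 4).

## 2. Information-Theoretic Measures

**Notation.** Features $X$ take values in $\mathbb R^d$ and labels $Y$ in a finite set $\mathcal Y$ with at least two elements. We write $\pi_y=P(Y=y)$, and $P_y$ for the law of $X$ given $Y=y$. The data are $n$ independent copies $(X_i,Y_i)$, of which $n_y$ have label $y$. The matrix $A$ is uniform among $d\times k$ matrices with orthonormal columns, and is written $\theta$ when $k=1$. The *slices* of a law $Q$ are the densities $q_A$ of $A^TZ$ for $Z\sim Q$. We set $H_N=\sum_{j\le N}1/j$, $H_0=0$ and $\log_+=\max(\log,0)$.

**Definition 1 ($k$-PSI).** *Let $p_A(\cdot|y)$ and $p_A$ be the slices of $P_y$ and $P_X$. Then*
$$psi_k(x;y):=\mathbb E_A\left[\log\frac{p_A(A^Tx|y)}{p_A(A^Tx)}\right].$$

The case $k=1$ is PSI (Wongso et al., 2023), written $psi$, and the case $k=d$ is PMI. Averaging over $(x,y)$ gives the $k$-sliced mutual information of Goldfeld et al. (2022), with the label left unprojected.

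**Definition 2 (Hölder slices).** *Let $\Sigma(\alpha,L)$ consist of the functions on $\mathbb R^k$ whose partial derivatives of orders $0,\dots,j=\lceil\alpha\rceil-1$ are bounded by $L$, those of order $j$ being $(\alpha-j)$-Hölder with constant $L$. For a fixed query $(x,y)$, the class $\mathcal P=\mathcal P(\alpha,L,c)$ consists of the laws such that $\pi_y\ge c$ and, for all $A$,*
$$p_A,\ p_A(\cdot|y)\in\Sigma(\alpha,L),\qquad p_A(A^Tx|y)\ge c .$$

For $k=1$, this is the setting of Proposition 5 of Wongso et al. (2025), with the uniformity in $\theta$ used in its proof made explicit.

**Kernel Estimator.** Fix a bounded kernel $K$ supported in the unit ball of $\mathbb R^k$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. On each of $m$ independent slices, estimate both densities with bandwidth $h$ and clip the estimates to $[c^2/2,2L]$. The average of the $m$ log-ratios is $\widehat{psi}_{n,m}$.

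**Margin Estimator.** Let $k=1$. Let $R^y_\theta$ be the distance from $\theta^Tx$ to the nearest projected training point with label $y$. Define $R^{\neg y}_\theta$ in the same way for the remaining labels. Both distances are capped at 1, and equal 1 if there is no such point. The *sliced margin* is
$$\mu_\theta(x,y):=\log\big(R_\theta^{\neg y}/R_\theta^y\big).$$
This is the logarithm of a one-dimensional version of the trust score of Jiang et al. (2018). We define
$$\widetilde{psi}_n(x;y):=H_n-H_{n_y}-\mathbb E_\theta\big[\max\{0,-\mu_\theta(x,y)\}\big].\tag{1}$$
We write $\widetilde{psi}_{n,m}$ when the expectation is replaced by an average over $m$ independent directions.

## 3. Theoretical Properties

This section states the results and discusses their meaning. All proofs are in Appendix B.

### 3.1. Convergence Rates

Define
$$\kappa=\max\{0,\ k-\alpha,\ 2k-d\},\qquad \tau=\tau_1+\tau_2,$$
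where
$$\tau_1=\mathbb 1\{d=2k,\ \alpha\ge k\},\qquad \tau_2=\mathbb 1\{\alpha=\min(k,d-k)\text{ and }\alpha\text{ is odd}\}.$$
Set
$$h_n=\left(\frac{(\log n)^\tau}{n}\right)^{1/(2\alpha+\kappa)},\qquad r_n=h_n^\alpha .$$

**Theorem 1 (Minimax rate).** *Let $\alpha>0$ and $1\le k\le d$. There are constants $C,n_0$, depending only on $(\alpha,k,L,c)$, such that the following hold for $n\ge n_0$. With bandwidth $h_n$,*
$$\sup_{P\in\mathcal P}\mathbb E\big|\widehat{psi}_{n,m}-psi_k(x;y)\big|\le C\,(r_n+m^{-1/2}).$$
*If $L$ is large enough and $c$ small enough in terms of $(\alpha,k)$, then every estimator $T_n$ satisfies*
$$\sup_{P\in\mathcal P}\mathbb E\big|T_n-psi_k(x;y)\big|\ge r_n/C.$$

Table 1: Minimax rates for PSI ($k=1$). The previous bound was $n^{-\alpha/(2\alpha+1)}$ in every cell.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $d=1$ | $n^{-\alpha/(2\alpha+1)}$ | $n^{-1/3}$ | $n^{-\alpha/(2\alpha+1)}$ |
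| $d=2$ | $n^{-\alpha/(\alpha+1)}$ | $(\log n)/\sqrt n$ | $\sqrt{(\log n)/n}$ |
| $d\ge3$ | $n^{-\alpha/(\alpha+1)}$ | $\sqrt{(\log n)/n}$ | $n^{-1/2}$ |

**Remark 1 (Why averaging helps).** *A training point at distance $t$ from $x$ enters the kernel window on a fraction of slices of order $(h/t)^k$. Its influence is therefore of order $t^{-k}$, and only points near $x$ can cause a large variance. But a cluster near $x$ creates a spike in every slice. Smoothness of the slices limits the mass of such clusters, so it controls the variance as well as the bias. In contrast, one fixed one-dimensional slice still has rate $n^{-\alpha/(2\alpha+1)}$ over the same class (Remark 4).*

**Remark 2 (From PSI to PMI).** *The number $\kappa$ acts as an effective dimension. It equals $d$ for PMI and is smaller than $k$ whenever $k<d$. The rate is exactly $n^{-1/2}$ if and only if $d>2k$ and either $\alpha>k$, or $\alpha=k$ with $k$ even.*

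### 3.2. Margin and Efficiency

From here on, $k=1$. The kernel estimator uses $\alpha$, $L$ and $c$, while the margin estimator uses none of them.

**Theorem 2 (Sliced margins are adaptively optimal).** *Let $d\ge2$ and $\alpha>0$. For $n\ge n_0$,*
$$\sup_{P\in\mathcal P}\mathbb E\big|\widetilde{psi}_{n,m}(x;y)-psi(x;y)\big|\le C\,(r_n+m^{-1/2}),$$
*where $C,n_0$ depend only on $(\alpha,L,c)$.*

To describe the limiting distribution, let $a_d$ be the density at zero of one coordinate of $\theta$, and put
$$\zeta_Q(z)=\frac{a_d}{|z-x|}\ \mathbb E_{\omega\perp z-x}\left[\frac1{q_\omega(\omega^Tx)}\right].$$
Here $\omega$ is uniform among the unit vectors orthogonal to $z-x$.

**Theorem 3 (Asymptotic normality and efficiency).** *Let $d\ge3$, $\alpha>1$ and $P\in\mathcal P$. The function*
$$\xi(x',y')=\frac{\mathbb 1\{y'=y\}}{\pi_y}\big(\zeta_{P_y}(x')-1\big)-\big(\zeta_{P_X}(x')-1\big)$$
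*has mean zero and finite variance, and*
$$\sqrt n\,\big(\widetilde{psi}_n(x;y)-psi(x;y)\big)=\frac1{\sqrt n}\sum_{i=1}^n\xi(X_i,Y_i)+o_P(1)\ \Rightarrow\ \mathcal N(0,\mathbb E\xi^2).$$
*If all classes have $C^\infty$ densities on $\mathbb R^d$, then $\xi$ is the efficient influence function at $P$ in the model $\bigcup_{L,c}\mathcal P(\alpha,L,c)$.*

**Remark 3 (On using one neighbour).** *On a fixed slice, the logarithm of a nearest-neighbour distance fluctuates by a constant amount however large $n$ is. Theorem 3 shows that averaging over directions removes this extra noise completely, to first order.*

### 3.3. Random Test Points

We now drop the lower bound $c$ and evaluate the estimator at an independent test pair $(X,Y)\sim P$. For $Z\sim Q$ and independent directions $\theta,\theta'$, define
$$J(Q)=1+\mathbb E_{\theta,\theta'}\Big[\chi^2\big(\mathrm{Law}(\theta^TZ,\theta'^TZ)\ \big\|\ \mathrm{Law}(\theta^TZ)\otimes\mathrm{Law}(\theta'^TZ)\big)\Big].$$

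**Theorem 4 (Rate without a density lower bound).** *Let $\alpha>1$. Suppose that, for all $y$ and $\theta$, we have $p_\theta(\cdot|y)\in\Sigma(\alpha,L)$ and $\mathbb E[e^{|\theta^TX|/L}\,|\,Y=y]\le2$. Then*
$$\mathbb E\big|\widetilde{psi}_n(X;Y)-psi(X;Y)\big|\le C\sqrt{\frac{\sum_yJ(P_y)}{n}},$$
*where $C$ depends only on $(\alpha,L)$.*

### 3.4. Theoretical Takeaways

**T1 Convergence Rates:** For $d\ge3$, any smoothness above Lipschitz makes PSI at a single point estimable at the rate of a sample mean.

**T2 Bandwidth:** The optimal bandwidth $h_n$ is polynomially smaller than the one suited to a single slice whenever $k<d$.

**T3 Margin:** By Theorem 2, PSI equals $\log(1/\pi_y)$ minus the large-sample limit of the average hinge term in (1). Only the slices on which the nearest neighbour has another label contribute to that term.

**T4 Dimension:** At random test points, the dimension enters our bound only through the dependence between two random slices.

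## 4. Case Study: Gaussian Classes

**Goal:** We compare Theorem 4 with the slice-by-slice bound in high dimension. For a standard Gaussian class, $\min_\theta p_\theta(\theta^Tx|y)=(2\pi)^{-1/2}e^{-|x|^2/2}$. At a typical point of that class, the earlier bound therefore carries a factor $e^{(1/2+o(1))d}$.

**Methodology:** Let $d\ge4$ and $P_y=\mathcal N(v_y,S_y)$, with $|v_y|\le b$ and $b^{-1}I\preceq S_y\preceq bI$. The hypotheses of Theorem 4 hold with $\alpha=2$ and $L$ depending only on $b$. Two slices with correlation $r$ satisfy $1+\chi^2=(1-r^2)^{-1}$. Comparing their covariance matrix with the Gram matrix of $\theta,\theta'$ gives
$$1-r^2\ge b^{-4}\big(1-(\theta^T\theta')^2\big).$$
The last factor has the $\mathrm{Beta}(\frac{d-1}2,\frac12)$ law, so $J(P_y)\le b^4\frac{d-2}{d-3}\le2b^4$.

**Results:** The mean error of (1) is at most $C(b)\sqrt{|\mathcal Y|/n}$ for every $d\ge4$, including $d\gg n$. The estimator makes no use of Gaussianity.

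## 5. Reflections

We asked whether PSI inherits the difficulty of the density values that define it. It does not, once $d\ge2$. Each slice is estimated from a small set of training points, but this set changes with the direction, and the average draws on the whole sample. The same mechanism turns a noisy nearest-neighbour margin into an optimal estimator.

**Limitations.** Theorems 1–3 require smoothness and positivity uniformly over directions, which excludes features confined to a hyperplane. Theorem 4 removes positivity but assumes $J(P_y)<\infty$, and we do not determine the optimal average error without that assumption. Our bounds need $m\gtrsim n$ slices to reach the parametric rate. They also concern absolute error, whereas sliced information can itself be small in high dimension (Semenenko et al., 2025).

## Impact Statement

These results quantify the sampling error of a confidence score. An accurately estimated score need not be calibrated, and calibration should be checked separately before deployment.

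# Supplementary Materials

## A. Related Work

**Sliced Information.** The closest result is Proposition 5 of Wongso et al. (2025). Its slice-by-slice argument follows Goldfeld & Greenewald (2021). That paper and Goldfeld et al. (2022) obtain parametric or nearly parametric rates for aggregate sliced information, where each slice is already an integral functional estimable at that rate. The average of sliced log-densities also appears, with sparse projections, as the anomaly score of Pevný (2016).

**Averaging Local Estimates.** That integration reduces the variance of an undersmoothed kernel estimate is a classical idea (Newey, 1994; Linton & Nielsen, 1995). The exponent $\alpha/(\alpha+1)$ is known from estimating a density where it nearly vanishes (Patschkowski & Rohde, 2016). The identity behind our Lemma 2 is a smoothed form of Radon inversion. Its parity effect reflects the classical distinction between local and nonlocal inversion formulas (Helgason, 1999).

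**Nearest Neighbours.** The harmonic-number correction in (1) comes from the entropy estimator of Kozachenko & Leonenko (1987). Jiao et al. (2018) showed that this estimator adapts, up to logarithms, to smoothness at most two. We use the same bias decomposition and, like them, the Efron–Stein inequality. For entropy, efficiency is obtained by letting the number of neighbours grow (Berrett et al., 2019), whereas one neighbour suffices in Theorem 3.

## B. Theoretical Analysis & Proofs

Write $\Lambda_Q(x)=\mathbb E_A\log q_A(A^Tx)$, so that $psi_k=\Lambda_{P_y}-\Lambda_{P_X}$. Until Section B.6, we translate so that $x=0$, let $Z\sim Q\in\{P_y,P_X\}$, and put
$$f(A)=q_A(0)\in[c^2,L],\qquad \rho=|Z|/\sqrt d .$$
The function $f$ is continuous, because it is the uniform limit of the values at zero of the Gaussian-smoothed slices. Unless stated otherwise, constants in $\lesssim$ depend only on $(\alpha,k,L,c)$.

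Given the labels, the features with label $y$ are an i.i.d. sample from $P_y$. Moreover, $n_y\ge cn/2$ except with probability $e^{-cn/8}$. Both estimators will have bounded risk at every sample size. For the upper bounds in Theorems 1 and 2, it therefore suffices to estimate $\Lambda_Q$ from i.i.d. points $Z_1,\dots,Z_N$ with $N\asymp n$.

### B.1. Mass Near the Test Point

**Lemma 1 (Random projections).** *Let $B$ be a uniform $d\times\ell$ matrix with orthonormal columns, and let $\rho=|z|/\sqrt d$. Then*
$$P(|B^Tz|\le h)\le C_\ell\min(1,h/\rho)^\ell .$$
*If $\ell<d$, the reverse inequality holds with $C_\ell^{-1}$ in place of $C_\ell$.*

*Proof.* The case $\ell=d$ is immediate. For $\ell<d$, the vector $B^Tz/\rho$ has density
$$\frac{\Gamma(d/2)}{\Gamma((d-\ell)/2)(\pi d)^{\ell/2}}\,(1-|v|^2/d)^{(d-\ell-2)/2},\qquad |v|^2<d .$$
The first factor is positive and tends to $(2\pi)^{-\ell/2}$ as $d\to\infty$. On $|v|\le1$, the second lies in $[1/2,\sqrt2]$. This proves both bounds for $h\le\rho$, and the case $h>\rho$ follows by monotonicity. $\square$

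**Lemma 2 (Smooth slices limit nearby mass).** *For $0<h\le1$,*
$$V(h):=\mathbb E\big[\max(\rho,h)^{-2k}\big]\lesssim h^{-\kappa}\log^\tau(e/h).$$

*Proof.* Let $\beta=\min(k,d-k)$ and $\ell=k+\beta$. With $B$ as in Lemma 1, put
$$M(h)=\mathbb E\exp\big(-|B^TZ|^2/2h^2\big).$$

*Step 1: $k$-slices determine $M$.* Let $G_j$ be standard Gaussian in $\mathbb R^j$, so that $M(h)=\mathbb E\cos(\langle BG_\ell,Z\rangle/h)$. Both $BG_\ell$ and $AG_k$ are rotation invariant in $\mathbb R^d$. The ratio of the densities of their lengths is $r^\beta/\mathbb E|G_k|^\beta$. Setting $W(t)=\mathbb E[|G_k|^\beta\cos\langle G_k,t\rangle]$, we obtain
$$M(h)=\frac{h^k}{\mathbb E|G_k|^\beta}\ \mathbb E_A\int_{\mathbb R^k}W(t)\,q_A(ht)\,dt.\tag{2}$$

*Step 2: properties of $W$.* The even function $W$ is the Fourier transform of $|v|^\beta\varphi(v)$, where $\varphi$ is the standard Gaussian density on $\mathbb R^k$. If $\beta$ is even, $W$ is a Schwartz function. In all cases,
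$$|W(t)|\lesssim(1+|t|)^{-k-\beta}.$$
To see this, use a smooth dyadic partition of unity near the origin. The piece at $|v|\asymp2^{-j}$ has transform $O(2^{-j(k+\beta)}(1+2^{-j}|t|)^{-k-\beta-1})$, and these bounds sum to the claim. By Fourier inversion, the moments of $W$ of order below $\beta$ are multiples of the corresponding derivatives of $|v|^\beta\varphi(v)$ at zero, so they vanish.

*Step 3: bounding $M$.* Let $a=\min(\alpha,\beta)$. We claim that
$$M(h)\lesssim h^{k+a}\log^{\tau_2}(e/h).\tag{3}$$
For $\beta=0$, this follows from $q_A\le L$. Otherwise, subtract from $q_A$ its Taylor polynomial at zero of degree $\lceil a\rceil-1$. This leaves (2) unchanged, and the remainder satisfies $|E(u)|\lesssim|u|^a$ for all $u$. If $\alpha<\beta$ or $\beta$ is even, then $\int|W(t)||t|^a\,dt<\infty$ and (3) follows.

Suppose that $\beta$ is odd and $\alpha\ge\beta$. For $|u|\ge1$ we have $|E(u)|\lesssim|u|^{\beta-1}$, so the region $|t|>1/h$ contributes $O(h^\beta)$ to the integral. If $\alpha=\beta$, the region $|t|\le1/h$ contributes $O(h^\beta\log(e/h))$. If $\alpha>\beta$, the Taylor term of degree $\beta$ is odd and integrates to zero against $W$ on this region. What remains is $O(|u|^{\min(\alpha,\beta+1)})$ and contributes $O(h^\beta)$. This proves (3).

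*Step 4: bounding $V$.* If $d>2k$, then $\ell=2k<d$, and Lemma 1 gives
$$M(h)\gtrsim P(|B^TZ|\le h)\gtrsim h^{2k}V(h).$$
Here $\kappa=k-a$ and $\tau=\tau_2$, so (3) gives the result.

If $d\le2k$, then $\ell=d$ and $P(\rho\le t)\le e^kM(t)$. Again $\kappa=k-a$, and
$$V(h)=2k\int_h^\infty P(\rho\le t)\,t^{-2k-1}dt\lesssim1+\int_h^1t^{-\kappa-1}\log^{\tau_2}(e/t)\,dt .$$
The integral produces one more logarithm exactly when $\kappa=0$, that is, when $\tau_1=1$. $\square$

### B.2. Proof of Theorem 1: Upper Bound

Let $\hat f(A)=(Nh^k)^{-1}\sum_iK(A^TZ_i/h)$. Uniformly in $A$, its bias is $O(h^\alpha)$ and its variance is $O(1/(Nh^k))$. For $u\in[c^2,L]$ and any real $v$,
$$\big|\log\mathrm{clip}(v)-\log u-(v-u)/u\big|\lesssim(v-u)^2 .$$
Inside the clipping interval this is Taylor's theorem. Outside it, we use $|v-u|\ge c^2/2$. Consequently,
$$\mathbb E\big|\mathbb E_A\log\mathrm{clip}(\hat f)-\Lambda_Q\big|\lesssim h^\alpha+\frac1{Nh^k}+\sqrt{\mathrm{Var}\big(\mathbb E_A[\hat f/f]\big)} .$$

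The variable $\mathbb E_A[\hat f/f]$ is an average of $N$ independent copies of $\mathbb E_A[h^{-k}K(A^TZ/h)/f(A)]$. By Lemma 1, this has absolute value $\lesssim\max(\rho,h)^{-k}$, so the variance is $\lesssim V(h)/N$.

Take $h=h_n$. Lemma 2 gives $\sqrt{V(h)/N}\lesssim r_n$. Since $2\alpha+\kappa\ge\alpha+k$, we have $nh^{\alpha+k}\ge1$, so $1/(Nh^k)\lesssim r_n$ as well. Finally, the clipped logarithms are bounded, so using $m$ random slices adds $O(m^{-1/2})$. $\square$

### B.3. Proof of Theorem 1: Lower Bound

We use Le Cam's method (Tsybakov, 2009, Chapter 2). It suffices to find two laws in $\mathcal P$ whose targets differ by $\gtrsim r_n$ and whose $n$-fold products are at total variation distance at most $1/2$. The latter holds if their total variation distance or $\chi^2$-divergence is a sufficiently small multiple of $1/n$.

*Construction.* Let $\gamma_s$ denote both the law $\mathcal N(0,s^2I_d)$ and its density, and put $s_j=2^{-j}$. Use two equally likely labels, and give the label other than $y$ the law $\gamma_1$. The law of class $y$ will be a mixture $Q$ of the $\gamma_s$ with $s\le1$. All slices of $Q$ then have the same value $f(Q)\ge\varphi(0)$ at zero, and
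$$psi_k=\log\frac{2f(Q)}{f(Q)+\varphi(0)}.$$
The derivative of this expression in $f$ is bounded below on $[\varphi(0),L]$, so it suffices to separate the values of $f$.

If $\tau_2=0$, let $Q_0=(\gamma_1+\gamma_{1/2})/2$. If $\tau_2=1$, let $Q_0$ give weight $s_j^{k+\alpha}/2$ to $\gamma_{s_j}$ for each $j\ge1$, and the remaining weight, which is at least $1/2$, to $\gamma_1$.

In the second case, the slices contain the series $\frac12\sum_js_j^\alpha\varphi(t/s_j)$. Its derivatives of order below $\alpha$ converge uniformly. Because $\alpha$ is odd, each derivative of $\varphi$ of order $\alpha$ is $O(\min(|t|,|t|^{-1}))$. The derivatives of order $\alpha$ of the partial sums are therefore uniformly bounded. Thus the slices of $Q_0$ have bounded Hölder norm in both cases.

For an index set $I$ chosen below and a small constant $a>0$, put
$$Q_1=Q_0+\varepsilon\sum_{j\in I}s_j^k(\gamma_{s_j}-\gamma_1),\qquad\varepsilon=\frac{a\,r_n}{|I|}.$$
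This is a probability mixture, and $f(Q_1)-f(Q_0)\asymp ar_n$. We choose $I$ as follows.

- If $\kappa>0$, let $I=\{j_0\}$ with $s_{j_0}\asymp h_n$.
- If $\kappa=\tau=0$, let $I=\{1\}$.
- If $\kappa=0<\tau$, let $I=\{j_0,\dots,2j_0\}$ with $j_0=\lfloor(\log_2n)/(8\alpha)\rfloor$.

The slices of $Q_1-Q_0$ have Hölder norm $\lesssim\varepsilon\sum_{j\in I}s_j^{-\alpha}$, which is bounded in terms of $(\alpha,k)$ for each choice. Hence both laws lie in $\mathcal P$. It remains to bound their divergence.

*Case 1: $\alpha<\min(k,d-k)$.* Here $h_n=n^{-1/(\alpha+k)}$, and the total variation distance is at most $\varepsilon s_{j_0}^k\lesssim a/n$.

*Case 2: $d>2k$ and $\alpha\ge k$.* We bound $\chi^2(Q_1\|Q_0)$ by the divergence between the mixing weights. If $\tau=0$, this is $\lesssim\varepsilon^2=a^2/n$. Otherwise $\alpha=k$, the base weights are $s_j^{2k}/2$, and the divergence is $\lesssim\varepsilon^2|I|\lesssim a^2/n$.

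*Case 3: $d\le2k$ and $\alpha\ge d-k$.* Here $\kappa=2k-d$. For $s,t\le u$, a Gaussian integral gives
$$\int\frac{\gamma_s\gamma_t}{\gamma_u}=u^d\big(s^2+t^2-s^2t^2/u^2\big)^{-d/2}\le\frac{u^d}{\max(s,t)^d}.$$
We also have $Q_0\ge\frac12j_0^{\tau_2}u^d\gamma_u$ for a suitable $u$. If $\tau_2=0$, take $u=1$. If $\tau_2=1$, take $u=s_{j_0}$, and note that $k+\alpha=d$ and that $s^d\gamma_s(z)$ increases with $s$. Therefore
$$\chi^2(Q_1\|Q_0)\lesssim\varepsilon^2s_{j_0}^{2k}+\frac{\varepsilon^2}{j_0^{\tau_2}}\sum_{i,j\in I}\frac{s_i^ks_j^k}{\max(s_i,s_j)^d}\lesssim\frac{\varepsilon^2|I|\,s_{j_0}^\kappa}{j_0^{\tau_2}}\lesssim\frac{a^2}n .$$
The last step uses $j_0\asymp\log n$ and $|I|\asymp(\log n)^{\tau_1}$.

The three cases are exhaustive, so taking $a$ small completes the proof. $\square$

**Remark 4 (On a single slice).** *Take the pair constructed for $d=k=1$ and append independent standard Gaussian coordinates. Each slice is a convolution of two laws, at least one of which has a density of bounded Hölder norm. Each slice is also a mixture of centred Gaussians of variance at most one. Both laws thus lie in $\mathcal P$ for large $L$ and small $c$. Hence the PMI of the first coordinate cannot be estimated faster than $n^{-\alpha/(2\alpha+1)}$, in any dimension.*

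### B.4. Proof of Theorem 2

For a sample of size $N$, define
$$R_\theta=\min\big(1,\min_i|\theta^TZ_i|\big),\qquad\lambda_\theta=-H_N-\log(2R_\theta),\qquad\widetilde\Lambda=\mathbb E_\theta\lambda_\theta .$$
The distance for the pooled sample is $\min(R^y_\theta,R^{\neg y}_\theta)$. Thus (1) is $\widetilde\Lambda$ for class $y$ minus $\widetilde\Lambda$ for the pooled sample. The error is bounded when $N=0$, so assume $N\ge1$.

*Bias.* Put $\alpha_1=\min(\alpha,1)$ and $F_\theta(t)=P(|\theta^TZ|\le t)$. The Hölder condition and the bound $f\ge c^2$ give a constant $b>0$ such that
$$|F_\theta(t)-2f(\theta)t|\le2Lt^{1+\alpha_1},\qquad bt\le F_\theta(t)\le2Lt\qquad(0\le t\le1).\tag{4}$$
In particular, $P(R_\theta>t)\le e^{-bNt}$ for all $t\ge0$.

The variable $U=\min_iF_\theta(|\theta^TZ_i|)$ is a minimum of $N$ independent uniform variables. We have
$$\lambda_\theta-\log f(\theta)=(-\log U-H_N)+\log\frac U{F_\theta(R_\theta)}+\log\frac{F_\theta(R_\theta)}{2f(\theta)R_\theta}.\tag{5}$$
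The first term has mean zero and variance $\sum_{j\le N}j^{-2}\le2$. The second is bounded, and vanishes except with probability $e^{-bN}$. The third is $O(R_\theta^{\alpha_1})$ by (4). Hence the bias is $O(N^{-\alpha_1})$, which is $O(r_n)$ for $N\asymp n$. Also $\mathbb E\lambda_\theta^2\lesssim1$, so the risk is always bounded and the Monte Carlo error is $O(m^{-1/2})$.

*Influence of one point.* Let $T=-\mathbb E_\theta\log R_\theta$, and let superscripts indicate deleted observations. Then
$$D_i:=T-T^{(i)}=\mathbb E_\theta\log_+\frac{R^{(i)}_\theta}{|\theta^TZ_i|}.$$
For a standard exponential variable $\mathcal E$, set
$$g(v)=\big(\mathbb E\log_+^2(\mathcal E/v)\big)^{1/2}.$$
This function is decreasing, grows logarithmically at zero, and decays exponentially. Minkowski's inequality and the exponential tail of $R_\theta^{(i)}$ give, for $N\ge2$,
$$\mathbb E[D_i^2\,|\,Z_i]^{1/2}\le\mathbb E_\theta\,g\big(b(N-1)|\theta^TZ_i|\big)\lesssim\frac1{N\rho_i},\tag{6}$$
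where $\rho_i=|Z_i|/\sqrt d$. The last step integrates the bound $P_\theta(|\theta^TZ_i|\le t)\lesssim t/\rho_i$ of Lemma 1 against $-dg$.

*Fluctuations.* Let $\mathcal F_i=\sigma(Z_1,\dots,Z_i)$. Since $T^{(i)}$ does not depend on $Z_i$,
$$T-\mathbb ET=\sum_i\big(\mathbb E[D_i|\mathcal F_i]-\mathbb E[D_i|\mathcal F_{i-1}]\big).$$
Split each $D_i$ according to whether $\rho_i\le t$. Bound the first resulting sum in $L^1$ term by term. Bound the second in $L^2$, using orthogonality of martingale differences. By (6),
$$\mathbb E|T-\mathbb ET|\lesssim\mathbb E[\rho^{-1};\rho\le t]+\sqrt{V(t)/N}.$$

Now $P(\rho\le s)\le s^2V(s)$, and $\kappa<1$ because $d\ge2$. Summing Lemma 2 over dyadic shells bounds the first term by $O(t^{1-\kappa}\log^\tau(e/t))$. If $\alpha<1$, take $t=N^{-1/(1+\alpha)}$. If $\alpha\ge1$, take $t=1/N$. In each case both terms are $O(r_n)$. $\square$

### B.5. Proof of Theorem 3

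In this proof, constants may depend on $d$. Since $\kappa=\tau=0$, Lemma 2 gives $\mathbb E|Z|^{-2}<\infty$. The bias is $O(1/N)$ by Section B.4. We study the orthogonal Hoeffding decomposition $T=\sum_{S\subseteq\{1,\dots,N\}}T_S$ (Efron & Stein, 1981).

*Step 1: higher-order terms.* Let
$$D_{12}=T-T^{(1)}-T^{(2)}+T^{(12)}=-\mathbb E_\theta\log_+\frac{R_\theta^{(12)}}{\max(|\theta^TZ_1|,|\theta^TZ_2|)}.$$
The variables $T$ and $D_{12}$ have the same components for $S\supseteq\{1,2\}$. By symmetry,
$$\sum_{|S|\ge2}\mathbb ET_S^2\le\binom N2\mathbb ED_{12}^2 .$$
As in (6), we have $\mathbb E[D_{12}^2|Z_1,Z_2]\le\Gamma_N^2$, where
$$\Gamma_N=\mathbb E_\theta\,g\big(b(N-2)\max(|\theta^TZ_1|,|\theta^TZ_2|)\big).$$

Let $\Delta$ be the area of the parallelogram spanned by $Z_1$ and $Z_2$. Write $\theta=G_d/|G_d|$ and restrict to the independent event $|G_d|\le1$. The bound on the bivariate Gaussian density then gives $P_\theta(\max_i|\theta^TZ_i|\le t)\lesssim t^2/\Delta$. Together with (6), this yields
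$$\Gamma_N\lesssim\min\Big\{\frac1{N|Z_1|},\ \frac1{N^2\Delta}\Big\}.\tag{7}$$

Fix $Z_1$ and average the bound $F_\omega(t)\le2Lt$ over unit vectors $\omega\perp Z_1$. Apply the lower bound of Lemma 1 in this subspace, which has dimension $d-1\ge2$, and let $t\downarrow0$. We obtain
$$\mathbb E\big[\mathrm{dist}(Z_2,\mathbb RZ_1)^{-1}\,\big|\,Z_1\big]\lesssim1 .$$
Hence $\mathbb E[(|Z_1|\Delta)^{-1}]\lesssim\mathbb E|Z_1|^{-2}<\infty$.

By (7), $N^3\Gamma_N^2$ is dominated by a multiple of $(|Z_1|\Delta)^{-1}$ and tends to zero almost surely. Therefore $\sum_{|S|\ge2}\mathbb ET_S^2=o(1/N)$.

*Step 2: linear terms.* We have $T_{\{i\}}=(\zeta_N(Z_i)-\mathbb E\zeta_N)/N$, where
$$\zeta_N(z)=N\,\mathbb E[D_1|Z_1=z]=N\,\mathbb E_\theta\int_0^1\mathbb 1\{|\theta^Tz|<t\}\,(1-F_\theta(t))^{N-1}\frac{dt}t .$$
Write $\theta=sz/|z|+\sqrt{1-s^2}\,\omega$. Here $\omega\perp z$ is uniform, and $s$ is independent of it with density $a_d(1-s^2)^{(d-3)/2}\le a_d$. Substitute $v=N|z|s$ and $w=Nt$. By (4), the integrand is dominated by a multiple of $\mathbb 1\{|v|<w\}e^{-bw/2}/w$, which is integrable. Using (4) and the continuity of $f$,
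$$\zeta_N(z)\to\frac{a_d}{|z|}\,\mathbb E_\omega\int_0^\infty2e^{-2f(\omega)w}dw=\zeta_Q(z).$$
Since $\zeta_N(z)\lesssim1/|z|$ by (6), the convergence also holds in $L^2(Q)$. The same substitution for $t$ gives
$$\mathbb E\zeta_N=N\,\mathbb E_\theta\int_0^1F_\theta(t)(1-F_\theta(t))^{N-1}\frac{dt}t\to1 .$$
Thus $\mathbb E\zeta_Q=1$ and
$$\widetilde\Lambda-\Lambda_Q=\frac1N\sum_i(\zeta_Q(Z_i)-1)+o_{L^2}(N^{-1/2}).$$
Apply this to $P_X$ and, conditionally on the labels, to $P_y$. Since $n_y/n\to\pi_y$, the expansion and the central limit theorem follow.

*Step 3: efficiency.* Suppose that the class densities are smooth. Let $u=v-\mathbb Ev$, where each $v(\cdot,y')$ is smooth and compactly supported. These functions form a dense subspace of the mean-zero functions in $L^2(P)$. For small $\varepsilon$, the law $(1+\varepsilon u)P$ belongs to the model, because a smooth compactly supported function has uniformly smooth slices.

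Along this path, $Q$ has a bounded mean-zero score $u_Q$. The derivative of $\Lambda_Q$ at $\varepsilon=0$ is
$$\mathbb E_\theta\Big[\frac1{f(\theta)}\lim_{t\downarrow0}\frac{\mathbb E[u_Q(Z);\,|\theta^TZ|\le t]}{2t}\Big]=\mathbb E[u_Q\zeta_Q]=\mathbb E[u_Q(\zeta_Q-1)].$$
The first equality uses Fubini's theorem and dominated convergence, with a dominating multiple of $1/|Z|$.

For $Q=P_y$ the score is $u(\cdot,y)-\mathbb E[u|Y=y]$, and for $Q=P_X$ it is $\mathbb E[u|X]$. The derivative of $psi$ is therefore $\mathbb E[u\xi]$. Since the scores are dense, $\xi$ is the efficient influence function (van der Vaart, 1998, Section 25.3). $\square$

### B.6. Proof of Theorem 4

We may assume $1<\alpha\le2$. Constants now depend only on $(\alpha,L)$. The hypotheses hold for each $P_y$, and hence for $P_X$. Let $Q$ be one of these laws, and let $X,Z_1,\dots,Z_N$ be i.i.d. from $Q$. Define $R_\theta$, $\lambda_\theta$ and $\widetilde\Lambda$ as before, with distances measured from $\theta^TX$. We first prove
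$$\mathbb E\big|\widetilde\Lambda(X)-\Lambda_Q(X)\big|\lesssim\sqrt{J(Q)/(N+1)}.\tag{8}$$

The exponential moment and Hölder's inequality give $\int q_\theta^\eta\le C_\eta$ for $0<\eta<1$. Since $P(R_\theta\le t\,|\,X)\le2LNt$ for $t<1$, we also have $\mathbb E[|\lambda_\theta|\,|\,X]\lesssim\log(N+2)$. These bounds prove (8) for bounded $N$, so assume that $N$ is large.

Fix $a$ with $\frac12<a<\frac\alpha{\alpha+1}$ and put $\delta=N^{-a}$. Choose $\eta>0$ so small that
$$a(1-2\eta)>\tfrac12,\qquad\alpha-a(\alpha+\eta)>\tfrac12 .$$

*Step 1: low-density slices.* The directions with $q_\theta(\theta^TX)<\delta$ contribute at most a constant times
$$\mathbb E_\theta\int_{q_\theta<\delta}q_\theta\,(\log N+|\log q_\theta|)\lesssim\delta^{1-2\eta}\le N^{-1/2}.$$

*Step 2: bias on the other slices.* Write $q=q_\theta$ and $u(s)=\frac16(q(s)/L)^{1/\alpha}<1$. We have $|q(s+t)-q(s)-q'(s)t|\le L|t|^\alpha$. Nonnegativity of $q$ at $s\pm6u(s)$ then gives $|q'(s)|u(s)\le q(s)/3$. It follows that
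$$\tfrac12q(s)\le q(t)\le\tfrac32q(s)\qquad\text{whenever }|t-s|\le u(s).\tag{9}$$

Let $s=\theta^TX$ satisfy $q(s)\ge\delta$, and replace $R_\theta$ by $\bar R_\theta=\min(R_\theta,u(s))$. The two differ with probability at most $e^{-Nq(s)u(s)}$, and their logarithms differ by $O(\log N)$. The exponent satisfies $Nq(s)u(s)\gtrsim N\delta^{1+1/\alpha}$, which is a positive power of $N$. The replacement therefore costs $O(1/N)$.

Apply (5) with $\bar R_\theta$ in place of $R_\theta$. Its second term has mean $O(1/N)$ for the same reason. Its third term is $O(\bar R_\theta^\alpha/q(s))$, because the linear Taylor term integrates to zero over a symmetric interval. By (9), $P(\bar R_\theta>t\,|\,X)\le e^{-Nq(s)t}$. The absolute conditional bias, averaged over $X$, is thus at most a constant times
$$\frac1N+N^{-\alpha}\,\mathbb E_\theta\int_{q_\theta\ge\delta}q_\theta^{-\alpha}\lesssim\frac1N+N^{-\alpha}\delta^{-\alpha-\eta}\lesssim N^{-1/2}.$$

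*Step 3: variance.* Let $\bar T=-\mathbb E_\theta[\mathbb 1\{q_\theta(\theta^TX)\ge\delta\}\log\bar R_\theta]$, and define
$$\Phi_\theta(s,t)=\mathbb 1\{q(s)\ge\delta,\ |t-s|\le u(s)\}\ g\big((N-1)q(s)|t-s|\big).$$
The Efron–Stein inequality gives $\mathrm{Var}(\bar T|X)\le N\,\mathbb E[(\bar T-\bar T^{(1)})^2|X]$. Minkowski's inequality, used as in (6), then yields
$$\mathbb E\,\mathrm{Var}(\bar T|X)\le N\,\mathbb E\Big[\big(\mathbb E_\theta\Phi_\theta(\theta^TX,\theta^TZ_1)\big)^2\Big].\tag{10}$$
By (9) and the monotonicity of $g$, both $\int\Phi_\theta(s,t)q(t)\,dt$ and $\int\Phi_\theta(s,t)q(s)\,ds$ are at most $6\|g\|_1/(N-1)$.

We may assume $J(Q)<\infty$. Expand the square in (10) using independent directions $\theta,\theta'$. Let $w$ be the density of $(\theta^TX,\theta'^TX)$ with respect to the product $\nu$ of its marginals. For fixed $\theta,\theta'$, the resulting expectation is
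$$\iint\Phi_\theta(s,t)\,\Phi_{\theta'}(s',t')\,w(s,s')\,w(t,t')\,d\nu(s,s')\,d\nu(t,t').$$
Use $2w(s,s')w(t,t')\le w(s,s')^2+w(t,t')^2$ and the two integral bounds above. The expression is then at most $36\|g\|_1^2(N-1)^{-2}\int w^2d\nu$. Since $\mathbb E_{\theta,\theta'}\int w^2d\nu=J(Q)$, the right side of (10) is $\lesssim J(Q)/N$. This proves (8).

*Step 4: combining classes.* The product of two slices of $P_X$ is at least $\sum_y\pi_y^2\,p_\theta(s|y)\,p_{\theta'}(s'|y)$. The inequality $(\sum_ya_y)^2/\sum_yb_y\le\sum_ya_y^2/b_y$ therefore gives
$$J(P_X)\le\sum_yJ(P_y).$$
Also $\mathbb E[1/(n_y+1)]\le1/(n\pi_y)$. Applying (8) conditionally on the labels bounds the total error by a constant times
$$\sum_y\pi_y\sqrt{\frac{J(P_y)}{n\pi_y}}+\sqrt{\frac{J(P_X)}n}\ \le\ 2\sqrt{\frac{\sum_yJ(P_y)}n},$$
where the last step is the Cauchy–Schwarz inequality. $\square$
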